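\documentclass{ifacconf}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\begin{document}

\begin{frontmatter}

\title{A comparison principle for backstepping kernels on disks and balls, and its failure from dimension four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a reaction-diffusion equation on a disk with a radially-varying reaction coefficient, the backstepping kernel that acts on radially symmetric states has been bounded by a series of Catalan numbers. That series adds up to exactly a constant-coefficient kernel. We ask whether a constant coefficient is still the worst case when the state has no symmetry. We answer this for real continuous radial coefficients on balls of any dimension $n\geq2$, actuated on the whole boundary. The Catalan bound holds unchanged for every spherical harmonic in every dimension. For the complete kernel, the answer is affirmative exactly when $n\leq3$: the kernel is then dominated pointwise by an explicit Bessel--Poisson kernel, and it is one-signed and monotone for nonnegative coefficients. For $n\geq4$ and $p\geq2$, the feedback is bounded in $L^p$ for all such coefficients if and only if $p\leq 2(n-1)/(n-3)$. The proofs turn the singular kernel equation into the ordinary wave equation in $1+n$ variables.
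\end{abstract}

\end{frontmatter}

\section{Introduction}

Reaction-diffusion equations with constant coefficients on an $n$-ball can be stabilized by an explicit backstepping law, whose kernel is a Bessel function times a Poisson kernel \citep{nball}. Radially-varying coefficients were first treated under revolution symmetry, on the disk by \citet{singular} and in three dimensions by \citet{sphere}. Later, \citet{series} removed the symmetry of the state for even analytic coefficients, by solving the kernel equation of each spherical harmonic as a power series and controlling finitely many harmonics. Other developments are reviewed in \citet{survey} and \citet{higher}. The kernel of a single harmonic is also a classical transformation operator for a perturbed Bessel equation. Its existence for continuous coefficients goes back to \citet{volk}, and \citet{holz} gives estimates whose constants depend on the harmonic.

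This work starts from a feature of the result of \citet{singular}. After a long summation of Catalan numbers, their bound turns out to be exactly the kernel of a constant coefficient. Thus, for symmetric states on a disk, no coefficient asks for more gain than the constant one of the same size. It is natural to ask whether this is true of the complete kernel. If so, an actuator can be sized from a bound on the coefficient alone. To our knowledge the question has not been considered. The estimates just cited cannot decide it, since it concerns the sum of all the harmonics.

We show that the answer is yes in dimensions two and three, and no in every higher dimension. In the latter case we find the largest $p$ for which the feedback is bounded in $L^p$ for every continuous radial coefficient. We also extend the Catalan bound to all harmonics and dimensions with no loss in the constant. The main observation is that the kernel equations of all the harmonics, taken together, form the flat wave equation inside a light cone. The singularity at the center of the ball is then only that of polar coordinates, and the fundamental solution is positive precisely when $n\leq3$.

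Several ingredients have precedents. For one harmonic, the squared characteristic variables that we use are standard, see \citet{holz}. Positivity for hyperbolic equations in two variables is a classical subject \citep{weinberger}. A similar difference between $n=3$ and $n\geq4$ is known for the wave operators of scattering theory. Our first-order kernel is analogous to the reflection formula of \citet{yajima}, and our counterexample follows the strategy of \citet{egg}, in which an oscillating coefficient makes the first term of a series large while the remainder stays bounded.

Section~\ref{sec-plant} poses the problem and states the results. Section~\ref{sec-design} derives stability from the kernel bounds, which are proved in Section~\ref{sec-wp} together with the comparison principle. Section~\ref{sec-high} treats $n\geq4$, and Section~\ref{sec-concl} lists some open questions.

\section{Reaction-diffusion system on a ball}\label{sec-plant}

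Let $B$ be the unit ball of $\mathbb R^n$, $n\geq2$, let $S$ be its boundary, of area $|S|$, and let $B_r=rB$. We study
\begin{equation}\label{plant}
u_t=\Delta u+\lambda(|x|)u\ \text{ in }B,\qquad u=U\ \text{ on }S,
\end{equation}
where $\lambda\in C[0,1]$ is real. Put $\Lambda=\max|\lambda|$. A radius $R$ and a diffusivity $\epsilon$ are covered by rescaling, which replaces $\lambda$ by $R^2\lambda(R\,\cdot)/\epsilon$. The target system is the heat equation with zero boundary data, whose semigroup we write as $e^{t\Delta_D}$.

\begin{defn}\label{def}
Let $a,b\in C[0,1]$ be real, viewed as radial functions. A \emph{transformation from $a$ to $b$} is an operator $T=I+\mathcal K$ on $L^2(B)$ such that:

(i) $\mathcal K$ is compact and commutes with $O(n)$;

(ii) $\mathcal Ku=0$ on $B_r$ whenever $u=0$ on $B_r$;

(iii) $(\Delta+b)Tu=T(\Delta+a)u$ as distributions on $B$, for all $u\in C_c^\infty(B)$.
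\end{defn}

For a spherical harmonic $Y$ of degree $m$, put $\nu=m+n/2-1$. The transformations below have the form
\begin{equation}\label{modal}
\mathcal K\big(r^{\frac{1-n}2}v(r)Y\big)=r^{\frac{1-n}2}Y\int_0^rG_\nu(r,\rho)v(\rho)\,d\rho .
\end{equation}
Let $\mathcal Fu$ be the value of $\mathcal Ku$ at $r=1$, computed harmonic by harmonic from \eqref{modal}, for $a=\lambda$ and $b=0$. The backstepping feedback is
\begin{equation}\label{law}
U=-\mathcal Fu .
\end{equation}
Our kernels have the opposite sign to the customary ones. By a solution of \eqref{plant}, \eqref{law} we mean a distributional solution $u\in C([0,\infty);L^2(B))$ whose harmonic components are continuous for $t>0$, $0<r\leq1$, and satisfy \eqref{law} at $r=1$.

For $x,y\in\mathbb R^n$ we write throughout
\begin{gather*}
r=|x|,\quad \rho=|y|,\quad h=r^2-\rho^2,\quad \ell=|x-y|,\\
s=\frac{h}{2\ell},\qquad
\Phi_\Lambda(h)=\Lambda\frac{\mathrm I_1(\sqrt{\Lambda h})}{\sqrt{\Lambda h}},
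\end{gather*}
where $\mathrm I_j$ is the modified Bessel function of order $j$.

We recall two known results. For $\lambda\equiv\Lambda$, \citet{nball} found that $\mathcal K$ has the kernel
\begin{equation}\label{const}
K_\Lambda(x,y)=\Phi_\Lambda(h)\,\frac{h}{|S|\,\ell^n},\qquad |y|<|x|.
\end{equation}
For variable $\lambda$, $n=2$ and $m=0$, the Catalan series of \citet{singular} gives
\begin{equation}\label{catalan}
|G_\nu(r,\rho)|\leq\sqrt{r\rho}\;\Phi_\Lambda(h).
\end{equation}
(Their final formulas omit a factor 2, which comes from $(r+\rho)^2-(r-\rho)^2=4r\rho$.) In that case equality holds for $\lambda\equiv\Lambda$. Our results are the following.

\begin{thm}\label{th-modes}
Let $n\geq2$ and $\lambda\in C[0,1]$. There is exactly one transformation from $\lambda$ to $0$. It has the form \eqref{modal}, and \eqref{catalan} holds for every harmonic. For each $u_0\in L^2(B)$ the system \eqref{plant}, \eqref{law} has a unique solution, and with $p=2$
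\begin{equation}\label{stab}
\|u(t)\|_{L^p}\leq \mathrm I_0(\sqrt\Lambda)^2\,\|e^{t\Delta_D}\|_{L^p\to L^p}\|u_0\|_{L^p}.
\end{equation}
\end{thm}

\begin{thm}\label{th-low}
Let $n\in\{2,3\}$ and $\lambda,\tilde\lambda\in C[0,1]$. Then $\mathcal K$ and $\mathcal F$ are integral operators with a kernel $K_\lambda(x,y)$, $|y|<|x|\leq1$, and the following hold.

(a) If $|\lambda|\leq\tilde\lambda$, then $|K_\lambda|\leq K_{\tilde\lambda}$. In particular $|K_\lambda|\leq K_\Lambda$, and on nonnegative coefficients $K_\lambda$ is nonnegative and nondecreasing in $\lambda$.

(b) If $|\tilde\lambda-\lambda|\leq\eta$ for a constant $\eta$, then $|K_{\tilde\lambda}-K_\lambda|\leq K_{\Lambda+\eta}-K_\Lambda$.

(c) $\|\mathcal Fu\|_{L^\infty}\leq M_n\|u\|_{L^\infty}$, where
\[
M_2=\mathrm I_0(\sqrt\Lambda)-1,\qquad M_3=\frac{\sinh\sqrt\Lambda}{\sqrt\Lambda}-1 .
\]
Equality holds for $\lambda\equiv\Lambda$ and $u\equiv1$.

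(d) Estimate \eqref{stab} holds for all $1\leq p\leq\infty$ and $u_0\in L^2\cap L^p$.
\end{thm}

\begin{thm}\label{th-high}
Let $n\geq4$ and $p_n=2(n-1)/(n-3)$.

(a) For every $\lambda\in C[0,1]$ and $2\leq p\leq p_n$, $\mathcal F$ is bounded from $L^p(B)$ to $L^p(S)$.

(b) For every $\lambda$ in a residual subset of $C[0,1]$ there is $u\in C(\overline B)$ such that $\mathcal Fu$ belongs to no $L^p(S)$ with $p>p_n$.

(c) The set of $\lambda$ for which $\mathcal F$ or $-\mathcal F$ preserves nonnegativity is closed and nowhere dense in $C[0,1]$.
\end{thm}

By part (b), when $n\geq4$ the gain of a generic coefficient is not dominated by any multiple of \eqref{const}. By part (c), every positive constant is a uniform limit of positive even polynomials whose gain is not one-signed.

\section{Control law design and stability result}\label{sec-design}

This section uses the following statement, which is proved in Section~\ref{sec-wp}.

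\begin{prop}\label{prop}
Let $(a,b)$ be $(\lambda,0)$ or $(0,\lambda)$. There is a transformation from $a$ to $b$ of the form \eqref{modal}. Its kernels satisfy \eqref{catalan}, and $r\mapsto G_\nu(r,\theta r)$ is continuous on $(0,1]$ for each $\theta\in(0,1)$. If $n\in\{2,3\}$, then $\mathcal K$ has a kernel with $|K|\leq K_\Lambda$.
\end{prop}

\subsection{Uniqueness and invertibility of the transformation}

Let $T$ be a transformation from $a$ to $b$ and let $\phi\in C_c^\infty(B)$. By (ii), $T^*\phi$ has compact support in $B$. By (iii),
\begin{equation}\label{adj}
(\Delta+a)T^*\phi=T^*(\Delta+b)\phi ,
\end{equation}
so $T^*\phi\in H^2$. It follows that (iii) holds for all $u\in L^2$ with $\Delta u\in L^2$. In particular, transformations can be composed.

\begin{lem}\label{lem-unique}
There is at most one transformation from $a$ to $b$.
\end{lem}
\begin{pf}
Let $D$ be the difference of two of them. Let $u=f(r)Y$ be a Dirichlet eigenfunction of $\Delta+a$ with eigenvalue $\kappa$, where $Y$ has degree $m$. By Schur's lemma $Du=g(r)Y$, and $(\Delta+b-\kappa)Du=0$. By elliptic regularity, $f$ and $g$ are bounded near $0$. Each is therefore a multiple of the solution of its radial equation that is asymptotic to $r^m$.

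On the other hand, (ii) gives
\[
\|Du\|_{L^2(B_r)}\leq\|D\mathbf 1_{B_r}\|\,\|u\|_{L^2(B_r)},
\]
and $\|D\mathbf 1_{B_r}\|\to0$ as $r\to0$ because $D$ is compact. Hence $g=0$. These eigenfunctions are complete, so $D=0$.\qed
\end{pf}

The identity is a transformation from any coefficient to itself. Consequently the two transformations of Proposition~\ref{prop} are inverse to each other.

\subsection{Closed-loop stability}

We will repeatedly use Poisson's formula
\begin{equation}\label{poisson}
\int_S\frac{h\,d\omega}{|S|\,|re_1-\rho\omega|^n}=r^{2-n},\qquad\rho<r .
\end{equation}
Since $\Phi_\Lambda(h)=2\frac{d}{dh}\mathrm I_0(\sqrt{\Lambda h})$, both $\int_0^r\Phi_\Lambda\,\rho\,d\rho$ and $\int_\rho^1\Phi_\Lambda\,r\,dr$ are at most $\mathrm I_0(\sqrt\Lambda)-1$. Schur's test with the weight $\sqrt\rho$, applied to \eqref{catalan}, gives
\begin{equation}\label{norm}
\|T^{\pm1}\|_{L^p\to L^p}\leq \mathrm I_0(\sqrt\Lambda)
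\end{equation}
for $p=2$. By \eqref{poisson}, the same two integrals bound $\int K_\Lambda\,dy$ and $\int K_\Lambda\,dx$. Thus \eqref{norm} holds for all $p$ when $n\in\{2,3\}$.

By \eqref{adj} and its analogue for $T^{-1}$, $u$ solves the PDE in \eqref{plant} if and only if $w=Tu$ solves $w_t=\Delta w$. By Proposition~\ref{prop}, $r\mapsto G_\nu(r,\cdot)\mathbf 1_{(0,r)}$ is continuous into $L^2(0,1)$. Hence the harmonic components of $\mathcal Ku$ are continuous in $(t,r)$ up to $r=1$, and \eqref{law} says that those of $w$ vanish there. The only such $w$ is $e^{t\Delta_D}Tu_0$, by the maximum principle applied to each harmonic for $t\geq t_0$, with $t_0\to0$. Together with \eqref{norm}, this proves Theorem~\ref{th-modes} and Theorem~\ref{th-low}(d).

\section{Well-posedness of the kernel PDE and comparison principle}\label{sec-wp}

Until Section~\ref{sec-ascent} we take $n\in\{2,3\}$. Extend $\lambda$ by the constant $\lambda(1)$ to $[0,\infty)$, let $(a,b)$ be as in Proposition~\ref{prop}, and put
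\[
c=a(\rho)-b(r),\qquad c_0=a-b .
\]
Both are bounded by $\Lambda$. For a kernel $K$ extended by zero to $|y|\geq|x|$, condition (iii) follows from the distributional equation
\begin{equation}\label{kernel}
(\Delta_x-\Delta_y)K=cK+c_0(r)\,\delta(x-y).
\end{equation}

\subsection{From the kernel PDE to a wave equation}

A function $\phi(x,y)$ invariant under the simultaneous action of $O(n)$ is determined by its values at $x=re_1$, $y=\rho\omega$, $\omega\in S$. For $\rho<r$ we regard it as a function of
\begin{equation}\label{change}
\tau=\frac{r^2+\rho^2}2,\qquad z=r\rho\,\omega
\end{equation}
on the cone $\Gamma=\{\tau>|z|\}\subset\mathbb R^{1+n}$. In these variables
\begin{gather*}
h=2\sqrt{\tau^2-|z|^2},\qquad \ell^2=2(\tau-z_1),\\
r^2=\tau+h/2,\qquad y=z/r .
\end{gather*}
Thus a smooth $\phi$ is continuous on $\overline\Gamma$ and smooth in $\Gamma$, including on the axis $z=0$, which corresponds to $\rho=0$. Write $\Box=\partial_\tau^2-\Delta_z$.

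\begin{lem}\label{lem-wave}
For invariant $\phi$ we have $(\Delta_x-\Delta_y)\phi=h\,\Box\phi$ in $\Gamma$, and
\[
\iint_{|y|<|x|}\phi\,dx\,dy=|S|\int_\Gamma\frac{\phi}{h}\,d\tau\,dz .
\]
\end{lem}
\begin{pf}
Let $\zeta=|z|=r\rho$, so that $\partial_r=r\partial_\tau+\rho\partial_\zeta$ and $\partial_\rho=\rho\partial_\tau+r\partial_\zeta$. Then
\begin{gather*}
\partial_r^2-\partial_\rho^2=h(\partial_\tau^2-\partial_\zeta^2),\\
\frac{\partial_r}{r}-\frac{\partial_\rho}{\rho}=-\frac h\zeta\partial_\zeta,\qquad
\frac1{r^2}-\frac1{\rho^2}=-\frac h{\zeta^2}.
\end{gather*}
The spherical Laplacians in $x$, $y$ and $z$ agree on $\phi$, because $\phi$ depends on a single angle. This gives the first formula. The second follows from $d\tau\,d\zeta=h\,dr\,d\rho$.\qed
\end{pf}

The diagonal $x=y$ becomes the light ray through $(1,e_1)$. Let $\mu$ be the measure on that ray defined by
\[
\int\phi\,d\mu=\int_0^\infty\phi(\sigma^2,\sigma^2e_1)\,c_0(\sigma)\sigma^{n-1}d\sigma .
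\]
We shall solve
\begin{equation}\label{wave}
\Box K=\frac ch K+\mu,\qquad \operatorname{supp}K\subset\overline\Gamma,
\end{equation}
and then check that \eqref{kernel} follows.

\subsection{A series with positive terms}

The forward fundamental solution $E$ of $\Box$ is a nonnegative measure on $\overline\Gamma$. It equals $(\tau^2-|z|^2)^{-1/2}/(2\pi)$ for $n=2$ and $\delta(\tau^2-|z|^2)/(2\pi)$ for $n=3$. Extending functions by zero outside $\Gamma$, define
\begin{equation}\label{iter}
K^1=E*\mu,\qquad K^{k+1}=E*(cK^k/h).
\end{equation}

The first term is explicit. We have
\[
(\tau-\sigma^2)^2-|z-\sigma^2e_1|^2=\ell^2(s^2-\sigma^2)
\]
and $s\leq(r+\rho)/2\leq\sqrt\tau$. Moreover $E*\mu$ gives no mass to $\partial\Gamma$, since the forward cone of a nonzero point of the ray meets $\partial\Gamma$ only along the ray. Therefore
\begin{equation}\label{first}
K^1=\begin{cases}
\displaystyle\frac1{2\pi\ell}\int_0^s\frac{c_0(\sigma)\,\sigma\,d\sigma}{\sqrt{s^2-\sigma^2}},&n=2,\\[3mm]
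\displaystyle\frac{s\,c_0(s)}{4\pi\ell^2},&n=3 .
\end{cases}
\end{equation}
The later terms are defined at each point of $\Gamma$ by integration against $E$. To bound them, let
\[
\bar K^k=\frac{h^k\ell^{-n}}{2|S|\,4^{k-1}k!\,(k-1)!},\qquad k\geq1 .
\]
Then $\sum_k\Lambda^k\bar K^k=K_\Lambda$, and \eqref{first} equals $\bar K^1$ when $c_0\equiv1$. By Lemma~\ref{lem-wave} and \eqref{poisson}, $\ell^{-n}$ is integrable on bounded subsets of $\Gamma$.

\begin{lem}\label{lem-major}
$E*(\bar K^k/h)=\bar K^{k+1}$ at every point of $\Gamma$.
\end{lem}
\begin{pf}
For integers $j\geq2$ one has, as distributions,
\[
\Box(h^j\mathbf 1_\Gamma)=4j(j+n-1)h^{j-2}\mathbf 1_\Gamma .
\]
For $\eta>0$, the function $g=(\ell^2+\eta)^{-n/2}$ is smooth near $\overline\Gamma$. It depends only on $\tau-z_1$, so $\Box g=0$. The product rule gives
\[
\Box(h^jg\mathbf 1_\Gamma)=4j\Big(j+n-1-\frac{n\ell^2}{\ell^2+\eta}\Big)h^{j-2}g\mathbf 1_\Gamma .
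\]
Take $j=k+1$ and let $\eta\to0$. Dominated convergence yields $\Box\bar K^{k+1}=\bar K^k/h$. Convolving with $E$, we obtain the claim almost everywhere.

Now consider the group generated by dilations and by the Lorentz transformations that preserve $\Gamma$ and the ray. It is transitive on $\Gamma$: boost a point to the $\tau$-axis, then rotate the ray back. Each element multiplies $h$, $\ell$ and $E$ by constants, so it multiplies each side of the claim by a constant. The two constants agree, by the almost everywhere identity. Hence the identity holds everywhere.\qed
\end{pf}

Since $E\geq0$, induction gives $|K^k|\leq\Lambda^k\bar K^k$. Thus $K=\sum_kK^k$ converges, satisfies $|K|\leq K_\Lambda$, and solves \eqref{wave}. It is invariant under the orthogonal maps of $z$ that fix $e_1$, so it defines an invariant kernel $K(x,y)$. For $P\in\Gamma$ and $\kappa>0$,
\[
K^{k+1}(\kappa P)=\kappa^2\int (cK^k/h)\big(\kappa(P-Q)\big)\,E(dQ).
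\]
By induction and dominated convergence, each $K^k(\kappa P)$ is continuous in $\kappa$, and so is $K(\kappa P)$.

\subsection{Verification and proof of the comparison principle}

It suffices to test \eqref{kernel} against invariant $\phi\in C_c^\infty(\mathbb R^{2n})$. For $\eta>0$, the translate $\phi_\eta(\tau,z)=\phi(\tau+\eta,z)$ is smooth near $\overline\Gamma$ and vanishes for large $\tau$. So \eqref{wave} gives
\[
\int_\Gamma K\,\Box\phi_\eta=\int_\Gamma\frac ch K\phi_\eta+\int\phi_\eta\,d\mu .
\]
By Lemma~\ref{lem-wave}, $|\Box\phi_\eta|\leq C/h(\tau+\eta,z)\leq C/h$. Also $K/h$ is integrable on bounded sets. We may therefore let $\eta\to0$, and Lemma~\ref{lem-wave} turns the limit into \eqref{kernel}.

On $B\times B$ we have $h\leq2\ell$, so $|K|\leq C\ell^{1-n}$ and $\mathcal K$ is compact. Thus $I+\mathcal K$ is a transformation from $a$ to $b$.

Take now $(a,b)=(\lambda,0)$. By \eqref{iter}, $K^k=Q_k(\lambda,\dots,\lambda)$, where $Q_k$ is $k$-linear and is nonnegative on nonnegative arguments. Hence
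\[
|Q_k(\lambda_1,\dots,\lambda_k)|\leq Q_k(\tilde\lambda_1,\dots,\tilde\lambda_k)\quad\text{if all }|\lambda_i|\leq\tilde\lambda_i .
\]
This proves Theorem~\ref{th-low}(a). Part (b) follows by writing $\tilde\lambda=\lambda+(\tilde\lambda-\lambda)$ in each argument and expanding.

For $\lambda\equiv\Lambda$, the function $w=T1$ is radial, solves $\Delta w=\Lambda w$, and has $w(0)=1$. So $\int K_\Lambda(x,y)\,dy=M_n$ for $|x|=1$, and part (c) follows from part (a).

\subsection{All harmonics in all dimensions}\label{sec-ascent}

Let $n\geq2$ be arbitrary, and let $n_0\in\{2,3\}$ have the parity of $n$. Every value of $\nu$ in dimension $n$ also occurs in dimension $n_0$, with degree $m_0=\nu+1-n_0/2$. Let $\theta$ be the angle between $\omega$ and $e_1$. Let $Z(\omega)$ be $\cos m_0\theta$ if $n_0=2$, and the Legendre polynomial $P_{m_0}(\cos\theta)$ if $n_0=3$. By the Funk--Hecke formula, the kernel $K$ of dimension $n_0$ satisfies \eqref{modal}, for $0<r\leq1$, with
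\begin{equation}\label{G}
G_\nu(r,\rho)=(r\rho)^{\frac{n_0-1}2}\int_{S^{n_0-1}}K(re_1,\rho\omega)Z(\omega)\,d\omega .
\end{equation}
Since $|Z|\leq1$, \eqref{poisson} bounds $|G_\nu|$ by $\sqrt{r\rho}\,\Phi_\Lambda$ if $n_0=2$ and by $\rho\,\Phi_\Lambda$ if $n_0=3$. This gives \eqref{catalan}. Continuity along rays is inherited from $K$.

Define $\mathcal K$ in dimension $n$ by \eqref{modal} and \eqref{G}. It is a direct sum of finitely many copies of each of the blocks $\nu\geq n/2-1$ of the compact operator of dimension $n_0$. So (i) and (ii) hold.

In the variable $v$ of \eqref{modal}, the inner product is that of $L^2(0,1)$ and $\Delta$ acts as $\partial_r^2-(\nu^2-\frac14)/r^2$. The test functions are $v=r^{\nu+1/2}f(r)$ with $f\in C_c^\infty(-1,1)$ even. All of these depend only on $\nu$. Hence (iii) holds on each harmonic, and it extends to $C_c^\infty(B)$ because harmonic expansions converge in $H^2$. Proposition~\ref{prop} is proved.

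\begin{rem}
For $\nu\geq1$ the bound \eqref{catalan} cannot be reached by the iteration of \citet{singular}, which integrates the term $(\nu^2-\frac14)(\rho^{-2}-r^{-2})G$ as a perturbation. Take $\lambda\equiv\Lambda>0$ and $\gamma=1-4\nu^2$, and multiply both integral terms of their equation by a small parameter $\kappa$. Direct substitution shows that a solution is
\[
\kappa^{-1}\sqrt{r\rho}\,(\rho/r)^{\frac12\sqrt{1-\gamma\kappa}}\,\Phi_{\kappa\Lambda}(h).
\]
Its Taylor coefficients in $\kappa$ are the terms of their series. It has a branch point at $\kappa=1/\gamma$. So the series diverges for all $0<\rho<r$ when $\nu\geq1$, and for $\nu=0$ it is summed exactly on its circle of convergence.
\end{rem}

\section{The feedback in dimensions four and higher}\label{sec-high}

Let $n\geq4$, so that $\nu\geq1$, and let $(a,b)=(\lambda,0)$. We write $G^1_\nu$, $\mathcal K^1_\lambda$ and $\mathcal F^1_\lambda$ for the parts of $G_\nu$, $\mathcal K$ and $\mathcal F$ that are linear in $\lambda$. They are obtained by putting $K^1$ in \eqref{G}. Constants $C$ depend at most on $n$ and $\Lambda$.

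\subsection{An energy estimate}

Let $\mathcal T=\{0\leq\rho\leq r\leq1\}$, $\alpha=r+\rho$ and $\beta=r-\rho$. For functions on $\mathcal T$ define, with essential suprema,
\begin{align*}
\mathcal N(G)&=\sup|G|+\nu\sup_r\big\|\sqrt{r-\rho}\,G(r,\cdot)\big\|_{L^2(0,r)},\\
\|F\|_*&=\int_0^1\Big(\int_\beta^{2-\beta}F^2\,d\alpha\Big)^{1/2}d\beta .
\end{align*}
The kernels $G_\nu$ and $G^1_\nu$ are bounded and continuous along rays. So the bounds expressed by $\mathcal N$, for them and for their difference, also hold on the slice $r=1$.

\begin{lem}\label{lem-energy}
For all $\nu\geq1$ we have
\begin{gather}
\mathcal N(G^1_\nu)\leq C\|\lambda\|_{L^2(0,1)},\label{e1}\\
\|(G_\nu-G^1_\nu)(1,\cdot)\|_{L^2(0,1)}\leq C\nu^{-5/4}.\label{e2}
\end{gather}
\end{lem}
\begin{pf}
We work in $\mathbb R^{1+n_0}$. For a finite measure $F$ on $\mathcal T$, define the measure $F^\sharp$ by
\[
\int\phi\,dF^\sharp=\int_{\mathcal T}(r\rho)^{\frac{n_0-1}2}\!\int\phi(\tau,r\rho\omega)Z(\omega)\,d\omega\,dF .
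\]
When $F$ is a function, $F^\sharp=h^{-1}|z|^{(1-n_0)/2}FZ$. Since $E$ is invariant under rotations of $z$, we can define $\mathcal SF$ in the interior of $\mathcal T$ by
\[
E*F^\sharp=|z|^{(1-n_0)/2}(\mathcal SF)Z .
\]
The function $r^2=\tau+h/2$ does not decrease when a vector of $\overline\Gamma$ is added, so sources in $r>1$ do not affect the region $r<1$. Projecting \eqref{iter} onto $Z$ therefore gives
\begin{equation}\label{proj}
G^1_\nu=\mathcal S\big(\lambda(\tfrac\alpha2)\delta(\beta)\big),\quad G_\nu-G^1_\nu=\mathcal S\big(\lambda(\rho)G_\nu\big).
\end{equation}

We claim that
\begin{equation}\label{energy}
\mathcal N(\mathcal SF)\leq C\|F\|_* .
\end{equation}
Suppose first that $F$ is smooth, with compact support in the interior of $\mathcal T$. Then $E*F^\sharp$ is smooth. Hence $G=\mathcal SF$ is $(r\rho)^{\nu+1/2}$ times a smooth function, and it vanishes near $\beta=0$. It solves
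\[
4G_{\alpha\beta}+WG=F,\qquad W=(\nu^2-\tfrac14)(\rho^{-2}-r^{-2}).
\]
Note that $W_\alpha=(\nu^2-\frac14)(r^{-3}-\rho^{-3})\leq0$ and $W\geq\frac34\nu^2\beta$. Multiplying the equation by $2G_\alpha$ gives
\[
\partial_\beta(4G_\alpha^2)+\partial_\alpha(WG^2)\leq2FG_\alpha .
\]
Integrate over $0<\beta<\beta_0$, $\beta<\alpha<2r_0-\beta$, where $\beta_0\leq r_0\leq1$. There is no flux through $\rho=0$, because $G_\alpha^2$ and $WG^2$ are $O(\rho^{2\nu-1})$. With $M=\sup_\beta\|G_\alpha\|_{L^2(\beta,2-\beta)}$ we obtain
\begin{multline*}
4\int_{\beta_0}^{2r_0-\beta_0}G_\alpha^2\big|_{\beta=\beta_0}d\alpha
+\int_{r_0-\beta_0}^{r_0}WG^2\big|_{r=r_0}d\rho\\
\leq2M\|F\|_* .
\end{multline*}
The choice $r_0=1$ gives $M\leq\|F\|_*/2$, and $|G|\leq\sqrt2M$ since $G=0$ at $\rho=0$. The choice $\beta_0=r_0$ bounds the second term of $\mathcal N$. This proves \eqref{energy} for such $F$.

The map $\mathcal S$ takes weakly convergent sequences of measures to convergent sequences of distributions, and bounds on $\mathcal N$ pass to the limit. Thus \eqref{energy} extends to bounded $F$ by density. It extends to $F=\lambda(\alpha/2)\delta(\beta)$, with $\|F\|_*$ replaced by $\sqrt2\|\lambda\|_{L^2}$, by smoothing both factors and shifting into $\beta>0$. This gives \eqref{e1}.

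Splitting the integrals at $\beta=1/\nu$, and using the Cauchy--Schwarz inequality in the first of them, we find for our kernels
\begin{gather*}
\|G\|_*\leq C\nu^{-1}\big(1+\sqrt{\log\nu}\big)\mathcal N(G)\leq C\nu^{-3/4}\mathcal N(G),\\
\|G(1,\cdot)\|_{L^2}\leq2\nu^{-1/2}\mathcal N(G).
\end{gather*}
By \eqref{catalan}, $\|\lambda G_\nu\|_*\leq C$. So \eqref{e1}, \eqref{proj} and \eqref{energy} give $\mathcal N(G_\nu)\leq C$. The first inequality above then improves the bound to $\|\lambda G_\nu\|_*\leq C\nu^{-3/4}$. Hence $\mathcal N(G_\nu-G^1_\nu)\leq C\nu^{-3/4}$, and the second inequality gives \eqref{e2}.\qed
\end{pf}

The norm of $H^\sigma(S)$ weights each harmonic by $\nu^\sigma$. So \eqref{modal}, \eqref{e2} and the Sobolev embedding show that
\begin{equation}\label{rem}
\mathcal F-\mathcal F^1_\lambda:L^2(B)\to H^{5/4}(S)\subset L^{p^*}(S)
\end{equation}
is bounded, where $p^*=2(n-1)/(n-\frac72)>p_n$. It remains to study $\mathcal F^1_\lambda$.

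\subsection{Boundedness up to the critical exponent}

Put $p=p_n$, so that $\frac12-\frac1p=\frac1{n-1}$ and $H^1(S)\subset L^p(S)$. Write $\lambda=\sum_{j\geq0}\lambda_j$ on $(0,1]$, where $\lambda_j$ is continuous, is supported in $[2^{-j-1},2^{-j+1}]$, and has $|\lambda_j|\leq\Lambda$. The sum converges in $L^2(0,1)$. So by \eqref{e1}, $\mathcal F^1_\lambda=\sum_j\mathcal F^1_{\lambda_j}$ as operators from $L^2(B)$ to $L^2(S)$.

Let $u$ be supported in the shell $2^{-i-1}<1-\rho\leq2^{-i}$, $i\geq0$. By \eqref{e1},
\begin{equation}\label{shell}
\|\mathcal F^1_{\lambda_j}u\|_{L^p}\leq C\|\mathcal F^1_{\lambda_j}u\|_{H^1}\leq C2^{(i-j)/2}\|u\|_{L^2}.
\end{equation}
When $j$ is much smaller than $i$, we improve this by localizing in the angle.

\begin{lem}\label{lem-local}
Let $u$ be as above and $j\leq i-4$. If $u$ is supported in the cone over a set $A\subset S$, then $\mathcal F^1_{\lambda_j}u$ is supported within geodesic distance $\theta_0=2^{j-i+2}$ of $A$.
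\end{lem}
\begin{pf}
Take $r=1$ and $\rho$ in the shell. By \eqref{first}, the kernel $K^1$ of $\lambda_j$ in dimension $n_0$ vanishes unless $s>2^{-j-1}$. That inequality implies $\ell<2^jh\leq2^{j-i+1}\leq1/8$, and hence $\theta\leq\theta_0$. We insert this in \eqref{G}. For $n_0=3$ we also use the Mehler--Dirichlet formula
\[
P_{\nu-1/2}(\cos\theta)=\frac{\sqrt2}\pi\int_0^\theta\frac{\cos\nu\vartheta\,d\vartheta}{\sqrt{\cos\vartheta-\cos\theta}} .
\]
In both cases $G^1_\nu(1,\rho)=\int_0^{\theta_0}k_\rho(\vartheta)\cos\nu\vartheta\,d\vartheta$, with $k_\rho\in L^1$ independent of $m$.

The operator that multiplies each harmonic by $\cos\nu\vartheta$ is the cosine propagator of $f_{\vartheta\vartheta}=\Delta_Sf-(n/2-1)^2f$. By finite speed of propagation it enlarges supports by at most $\vartheta$. Integrating in $\vartheta$ and $\rho$ completes the proof.\qed
\end{pf}

For $j\leq i-4$, partition $S$ into cells of diameter at most $\theta_0$ whose $\theta_0$-neighborhoods have bounded overlap, and split $u$ accordingly. Each piece lives on a set of measure at most $C2^{-i}\theta_0^{n-1}$. So its $L^2$ norm is at most $C2^{-i/(n-1)}2^{j-i}$ times its $L^p$ norm. We apply \eqref{shell} to each piece and add the $p$-th powers, as Lemma~\ref{lem-local} allows. For $j>i-4$ we use \eqref{shell} and H\"older's inequality on the whole shell. In either case
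\[
\|\mathcal F^1_{\lambda_j}u\|_{L^p}\leq C\,2^{-i/(n-1)}2^{-|i-j|/2}\|u\|_{L^p}.
\]
The constants are summable in $i$ and $j$. Together with \eqref{rem}, this shows that $\mathcal F$ is bounded for $p=p_n$. It is bounded for $p=2$ by \eqref{catalan}, and interpolation proves Theorem~\ref{th-high}(a).

\subsection{Unboundedness above the critical exponent}

Here it is convenient to prescribe the first-order kernel and compute the coefficient from it.

\begin{lem}\label{lem-ridge}
Let $g\in C_c^\infty(\mathbb R)$ be supported in $(0,\infty)$, and let $\lambda(r)=2\int_Sg'(r\omega_1)\,d\omega$. Then $\mathcal K^1_\lambda$ has the kernel $\ell^{1-n}g(s)$.
\end{lem}
\begin{pf}
Put $\xi=x-y$ and $\bar x=(x+y)/2$. Then $s=\bar x\cdot\xi/|\xi|$ and $\Delta_x-\Delta_y=2\nabla_\xi\cdot\nabla_{\bar x}$. The field
\[
\nabla_{\bar x}\big(\ell^{1-n}g(s)\big)=\xi|\xi|^{-n}g'(\bar x\cdot\xi/|\xi|)
\]
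is parallel to $\xi$ and homogeneous of degree $1-n$ in $\xi$. Its divergence in $\xi$ is therefore $\frac12\lambda(|\bar x|)\delta(\xi)$.

So the operator $\mathcal W$ with kernel $\ell^{1-n}g(s)$ satisfies $\Delta\mathcal W-\mathcal W\Delta=\lambda$. It also satisfies (i) and (ii). The operator $\mathcal K^1_\lambda$ has the same properties, as one sees by differentiating at $\kappa=0$ the transformation from $\kappa\lambda$ to $0$. Hence $I+\mathcal W-\mathcal K^1_\lambda$ is a transformation from $0$ to $0$, and Lemma~\ref{lem-unique} gives $\mathcal W=\mathcal K^1_\lambda$.\qed
\end{pf}

\begin{lem}\label{lem-osc}
For $p>p_n$ there is no constant $A$ such that $\|\mathcal F^1_\lambda u\|_{L^p}\leq A\|\lambda\|_\infty\|u\|_\infty$ for all continuous $\lambda$ and $u$.
\end{lem}
\begin{pf}
Take $g(\sigma)=\psi(\sigma)\cos N\sigma$, where $\psi\in C_c^\infty(\frac14,1)$ equals $1$ on $[\frac38,\frac58]$. The coefficient $\lambda_N$ given by Lemma~\ref{lem-ridge} vanishes for $r\leq\frac14$. For $\frac14\leq r\leq1$, stationary phase on $S$ gives
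\[
|\lambda_N(r)|\leq CN\cdot N^{-(n-1)/2}=CN^{-(n-3)/2}.
\]
Let $\chi\in C_c^\infty(B_{1/4})$ be nonzero, with $0\leq\chi\leq1$, and put $u_N(y)=\chi(y)\cos Ns(e_1,y)$. For $|x|=1$ and $\rho\leq\frac14$ we have $\frac38\leq s\leq\frac58$. Hence
\[
\mathcal F^1_{\lambda_N}u_N(x)=\int\frac{\chi(y)}{\ell^{n-1}}\cos Ns(x,y)\cos Ns(e_1,y)\,dy .
\]
On the support of $\chi$ we have $|\nabla_ys|\geq(s-\rho)/\ell>0$. So, as $N\to\infty$, the value at $x=e_1$ tends to $\frac12\int\chi\ell^{1-n}dy>0$.

The Lipschitz constant in $x$ is $O(N)$. The function is therefore bounded below on a cap of radius comparable to $1/N$, and its $L^p$ norm is at least $N^{-(n-1)/p}/C$. For $p>p_n$ we have $(n-1)/p<(n-3)/2$, which proves the lemma.\qed
\end{pf}

Choose a sequence $q_k\downarrow p_n$ with $p_n<q_k\leq p^*$. For $k,A\in\mathbb N$, consider the set of $\lambda\in C[0,1]$ such that $\|\mathcal F^1_\lambda u\|_{L^{q_k}}\leq A\|u\|_\infty$ for all $u\in C(\overline B)$. It is closed, by continuity into $L^2(S)$ and Fatou's lemma. It is also convex and symmetric, so if it had an interior point it would contain a ball about $0$, contrary to Lemma~\ref{lem-osc}. The complement of the union of these sets is therefore residual.

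Fix $\lambda$ in that complement. By the same reasoning, each set $\{u\in C(\overline B):\|\mathcal F^1_\lambda u\|_{L^{q_k}}\leq A\}$ is closed and has empty interior. Baire's theorem gives a $u$ with $\mathcal F^1_\lambda u\notin L^{q_k}$ for every $k$. By \eqref{rem} the same is true of $\mathcal Fu$. This proves Theorem~\ref{th-high}(b).

Finally, suppose that $\mathcal F$ or $-\mathcal F$ preserves nonnegativity. Then $|\mathcal Fu|\leq\|u\|_\infty|\mathcal F1|$, and $\mathcal F1$ is a constant by rotation invariance. So $\lambda$ lies outside the residual set. By Theorem~\ref{th-low}(b) and \eqref{G}, the operator $\mathcal F:L^2(B)\to L^2(S)$ depends continuously on $\lambda$. The set of such $\lambda$ is thus closed and has empty interior, which proves Theorem~\ref{th-high}(c).

\section{Conclusion}\label{sec-concl}

The Catalan bound on the disk is the angular average of a pointwise comparison principle, which comes from the positivity of wave propagation in at most three space dimensions. For continuous radial coefficients on disks and three-dimensional balls, the principle gives the exact worst-case actuator gain, a bound on the gain error caused by an uncertain coefficient, and explicit stability estimates in the maximum norm. In higher dimensions the bound for each harmonic and the $L^2$ estimate remain valid, but for a generic continuous coefficient the feedback is unbounded in $L^p$ above $p=2(n-1)/(n-3)$.

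Some questions remain for $n\geq4$. We have not determined the $L^p$ range of the feedback below $p=2$, nor that of the transformation itself. Lemma~\ref{lem-osc} suggests that about $(n-3)/2$ derivatives of $\lambda$ are needed to recover a bound in the maximum norm, but we have not proved such a threshold. It would also be useful to know whether \eqref{wave}, which is regular at the center of the ball, leads to a good numerical method for the kernels.

\end{document}
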